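# Deepest regression lines and the limiting probability of non-uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A univariate sample from a continuous distribution has several deepest points exactly when its size is even. For the regression depth of Rousseeuw and Hubert, non-uniqueness of the sample median has been exhibited on particular data sets. How often does it occur in random samples?

Consider simple regression with i.i.d. data. Suppose that the joint density is supported on a vertical strip (possibly the whole plane), where it is continuous and positive. Suppose also that the conditional density of the response is bounded and that the covariate has finite variance. Neither a linear model nor symmetry is required. We prove that the set of deepest lines is one-dimensional with probability tending to exactly $1/2$. The upper limit of the probability of uniqueness is therefore at most $1/2$.

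For two or more Gaussian covariates, in a linear model whose independent errors have a bounded, continuous, positive density, we prove that the probability of non-uniqueness stays bounded away from zero.

**Key words and phrases:** regression depth, regression median, uniqueness, parity, anti-concentration.

**Running title:** Probability of non-unique regression medians.

## 1 Introduction

Whether a univariate sample from a continuous distribution has a single deepest point depends only on its size. An odd sample has one, and an even sample has an interval of them.

The regression depth (RD) of Rousseeuw and Hubert (1999) (RH99) [10] carries the median over to regression. Its maximizer, the regression median, can also be non-unique. Mizera and Volauf (2002) [8] and Van Aelst et al. (2002) [13] noticed this, and noticed that averaging the maximizers can lose depth. Zuo (2019) (Z19) [15] examined uniqueness for three regression depths. For RD, Proposition 4.1 of Z19 rests on two counterexamples, a three-point configuration and a data set of 47 stars.

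A counterexample does not tell us whether ties are rare. Nor do the limit theorems of He and Portnoy (1998) [5], Bai and He (1999) [1] and Zuo (2018) [14]. They work at the scale $n^{-1/2}$, at which tied fits cannot be told apart. For the location halfspace median, Pokorný, Laketa and Nagy (2024) [9] studied which dimensions the sample median set can have. We know of no earlier result on the probability that a sample regression median is unique.

Does this probability tend to one for continuous data? It does not. In simple regression, under the regularity condition (C1) below, the deepest lines form a one-dimensional set with limiting probability exactly $1/2$. The constant is the same for all such distributions, and no choice of sample sizes avoids it. In multiple regression, under the Gaussian design condition (C2), non-uniqueness retains a positive probability.

The proof builds on the sign sums of [1], on the three-group construction behind the catline of Hubert and Rousseeuw (1998) [6], and on the topological approach to deep fits in Mizera (2002) [7]. Its counting step is a version of the height function argument for lozenge tilings (Thurston (1990) [12]).

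Section 2 reduces the problem to a question of parity, and Section 3 gives examples. Section 4 contains the main results. Section 5 closes with remarks.

## 2 Maximum depth fits (regression medians)

### 2.1 Depth and sign sums

Let $(w_i,y_i)$, $i=1,\dots,n$, be independent copies of $(w,y)\in\mathbb R^{p-1}\times\mathbb R$. Put $x=(1,w^\top)^\top$. We work under one of two conditions.

**(C1)** $p=2$. For some open interval $J$, the pair $(w,y)$ has a density that is continuous and positive on $J\times\mathbb R$ and zero elsewhere. The conditional density of $y$ given $w$ is bounded, and $Ew^2<\infty$.

**(C2)** $p\ge3$ and $y=x^\top\beta^*+e$. The vector $w$ is nonsingular Gaussian. The error $e$ is independent of $w$, has median zero, and has a bounded, continuous, positive density $f$.

Almost surely the data are in general position: any $p$ of the $x_i$ are linearly independent, and no fit passes through $p+1$ observations. We assume this throughout.

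Write $s_i(\beta)=\operatorname{sgn}(y_i-x_i^\top\beta)$, and let $z(\beta)\le p$ be the number of zero residuals. The depth of RH99, as a count, is (see [14], Lemma 2.1)
$$\mathrm{RD}(\beta)=\min_{v\ne0}\#\{i:\ s_i(\beta)\,x_i^\top v\ge0\}.$$
Let $\mathcal M_n$ be its set of maximizers. It is a union of faces of the arrangement of hyperplanes $\{\beta:x_i^\top\beta=y_i\}$, so it has a well-defined dimension. Since RD is regression and affine invariant, under (C2) we take $\beta^*=0$ and $w\sim N(0,I)$.

We index the ways of splitting the covariate space by a set $V$ of *directions*.

- For $p\ge3$, $V$ is the unit sphere. Put $\sigma_v(x)=1$ if $x^\top v>0$, and $\sigma_v(x)=-1$ otherwise.
- For $p=2$, $V$ is the circle $\mathbb R/2\mathbb Z$. With $F$ the distribution function of $w$, put $\sigma_v(x)=1$ if $v\in(F(w),F(w)+1]$, and $\sigma_v(x)=-1$ otherwise. Then $\sigma_{v+1}=-\sigma_v$.

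Define $d(v,v')=P(\sigma_v(x)\ne\sigma_{v'}(x))$. For $p=2$ this is the distance on the circle. Set
$$T(\beta,v)=\sum_i\sigma_v(x_i)s_i(\beta),\qquad U(\beta)=\max_{v\in V}T(\beta,v),\qquad U^*=\min_\beta U(\beta).$$
The vectors $(\sigma_v(x_i))_{i\le n}$ are exactly the sign vectors of the linear forms that vanish at no $x_i$. The minimum defining RD is attained at such a form. Hence
$$2\,\mathrm{RD}(\beta)=n+z(\beta)-U(\beta),\qquad U(\beta)\equiv n-z(\beta)\pmod 2. \tag{1}$$

### 2.2 Dimension and parity

**Proposition 2.1.** *Let $p=2$ and $n\ge3$. Then $\dim\mathcal M_n=1$ if and only if $U^*\not\equiv n\pmod2$. If $U^*$ is attained at a line through two observations, then $\mathcal M_n$ is finite.*

**Proof.** Cells, edges and vertices of the arrangement have $z=0$, $1$ and $2$, respectively. By (1) we must maximize $z-U$.

If $U^*\not\equiv n$, then $U^*$ is attained on an edge, where $z-U=1-U^*$. At cells and vertices $U\ge U^*+1$. So that edge is deepest, and no cell is.

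If $U^*\equiv n$, then $z-U\le-U^*$ on all edges and cells. If a vertex attains $U^*$, it has $z-U=2-U^*$, and only vertices are deepest. Otherwise all vertices have $U\ge U^*+2$. Then a cell attaining $U^*$ is deepest, and $\dim\mathcal M_n=2$. ∎

### 2.3 Spanning triples

Let $p=2$. Call $(v_1,v_2,v_3)$ *spanning* if the three arcs into which it cuts $V$ all have length less than one. Then the signs $\sigma_{v_1}(x),\sigma_{v_2}(x),\sigma_{v_3}(x)$ are never all equal. Let $\tau(x)$ be the majority sign, and let $G_j$ be the set of $x$ for which $\sigma_{v_j}(x)$ is in the minority.

For $\{j,k,l\}=\{1,2,3\}$ we have $P(G_j)=1-d(v_k,v_l)$. The triple is *$\delta$-spanning* if all $P(G_j)\ge\delta$. Define
$$u_j(\beta)=\sum_{x_i\in G_j}\tau(x_i)s_i(\beta).$$
Then
$$u_j(\beta)=\tfrac12\{T(\beta,v_k)+T(\beta,v_l)\}\le U(\beta),\qquad T(\beta,v_j)=(u_k+u_l-u_j)(\beta). \tag{2}$$
For a set $G$ of covariate values, let $N(G;\beta,\beta')=\sum_{x_i\in G}|s_i(\beta')-s_i(\beta)|$.

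**Lemma 2.1.** *For a spanning triple and $\beta'\ne\beta$, there are $j\ne j'$ such that*
$$u_j(\beta')-u_j(\beta)=N(G_j;\beta,\beta'),\qquad u_{j'}(\beta')-u_{j'}(\beta)=-N(G_{j'};\beta,\beta').$$
*When $\beta'$ is replaced by $2\beta-\beta'$, the same holds with $j$ and $j'$ interchanged.*

**Proof.** Choose $v$ such that $\sigma_v(x)$ is the sign of $x^\top(\beta-\beta')$ wherever the latter is nonzero. Then $s_i(\beta')-s_i(\beta)=\sigma_v(x_i)|s_i(\beta')-s_i(\beta)|$.

If $v$ lies on the short arc joining $v_k$ and $v_l$, then $\sigma_v=\tau$ on $G_j$, because a half circle containing both endpoints contains that arc. The three short arcs cover $V$, and $v$ and $v+1$ lie on different ones. These two arcs give $j$ and $j'$. ∎

## 3 Examples of regression medians

**Example 3.1 (A finite set of medians).** Take the points $(-1,0),(0,1),(1,0)$ used in Z19. Each line through two of them has $U=1=U^*$. Here $U^*\equiv n$, and there are three isolated medians.

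**Example 3.2 (A segment of medians).** Take the points $(i,i^2)$, $i=1,\dots,4$. A line through $(2,4)$ with slope strictly between $5$ and $6$ has residual signs $(+,0,-,+)$. It has $U=1=U^*$, while $n=4$. All these lines are deepest. We shall see that this behavior occurs in half of all large samples.

**Example 3.3 (Distributions covered).** Condition (C1) holds for every nonsingular bivariate normal distribution. It also holds for $y=w^2+e$ with $w,e$ independent and normal, where no linear model is correct.

## 4 Non-uniqueness of regression medians

### 4.1 Simple regression

**Proposition 4.1.** *Under (C1), as $n\to\infty$:*

*(i) $P(\dim\mathcal M_n=1)\to1/2$. In particular,*
$$\limsup_n P(\text{the regression median is unique})\le 1/2 .$$

*(ii) $\liminf_n P(\mathcal M_n\text{ is finite})\ge1/4$.*

*(iii) $P\big(\operatorname{diam}\mathcal M_n\le3(\log n)^2/n\big)\to1$.*

**Proof.** We set aside a few observations and show that they affect $U^*$ only through a random walk on $\mathbb Z^3$. An exact counting identity then gives the parity of $U^*$. We begin with some standard tools and two lemmas. The first lemma is stated for all $p$, since it is used again in Section 4.2.

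Write $L=\log n$. Positive constants $c,C$ may change from line to line. "With high probability" means with probability tending to one.

*Empirical counts.* For a VC class of sets and $\eta>0$, there is $C$ such that, with high probability,
$$|\#\{i:(w_i,y_i)\in W\}-nP(W)|\le\eta nP(W)+CL \tag{3}$$
for all $W$ in the class ([3], Theorem 5.1). We apply (3) only to Boolean combinations of boundedly many halfspaces in the variables $(x,y,\|x\|)$. We also use Donsker's theorem for VC classes, which gives $\sup_{\beta,v}|T-ET|=O_p(\sqrt n)$.

*Borsuk's theorem.* Let $\Phi$ be a continuous map of a closed disc into the plane. Suppose that for each antipodal pair of boundary points, some linear functional of $\Phi$ is positive at one and negative at the other. Then $\Phi$ has a zero ([4], §4).

*Two probability bounds.* Boundedness of the conditional density and the Cauchy–Schwarz inequality give
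$$P(x\in G,\ |y-x^\top b|\le r\|x\|)\le Cr\,P(G)^{1/2}. \tag{4}$$
Under (C1), if $P(G)\ge\delta$ and $\beta$ ranges over a fixed bounded set, then for all $\beta'$,
$$E\,N(G;\beta,\beta')\ge c_\delta\, n\min(1,\|\beta-\beta'\|). \tag{5}$$
To see this, choose a compact $J_0\subset J$ with $P(w\notin J_0)\le\delta/2$. The part of $G$ in $J_0$ has length bounded below. On half of that part, $|x^\top(\beta-\beta')|\ge c\|\beta-\beta'\|$. Finally, the density is bounded below on $\{w\in J_0,\ |y-x^\top\beta|\le1\}$.

Put $K=L^3$ and $\rho=L^2/n$. For a fit $b$, the *nearly maximal* directions are
$$A(b)=\{v:\ T(b,v)\ge U(b)-K\}.$$
An observation is *local* to $b$ if $|y_i-x_i^\top b|\le\rho\|x_i\|$. Let
$$D(v,\gamma)=\{x:\ \sigma_{v'}(x)\ne\sigma_v(x)\text{ for some }v'\text{ with }d(v,v')\le\gamma\}.$$
Let $\pi_j\in\{\pm1\}^{p+1}$ have its only $-1$ in position $j$. A tuple $(v_1,\dots,v_{p+1})$ is *$\delta$-regular at $b$* if the random vector $\big(\sigma_{v_l}(x)\operatorname{sgn}(y-x^\top b)\big)_l$ takes each of the values $\pm\pi_j$ with probability at least $\delta$. By the argument for (5), a $\delta$-spanning triple is $c_\delta$-regular at all $b$ in a fixed bounded set.

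**Lemma 4.1.** *Assume (C1) or (C2). There is $a>0$ such that, with $\gamma=n^{-a}$, the following holds with high probability for any fixed $\beta^*$, $R$ and $\delta>0$. For every $b\in n^{-1}\mathbb Z^p$ with $\|b-\beta^*\|\le Rn^{-1/2}$, and every tuple $(v_j)$ in $A(b)$ that is $\delta$-regular at $b$:*

*(a) each $v\in A(b)$ is within distance $\gamma$ of some $v_j$;*

*(b) no observation local to $b$ has $x_i\in\bigcup_jD(v_j,\gamma)$.*

**Proof.** Call $x$ *ambiguous* for a set of directions if $\sigma_v(x)$ is not constant on that set. For small $\gamma$ we have two covering properties.

**(B1)** $V$ can be partitioned into $C\gamma^{-C}$ blocks, each with an ambiguous set of probability at most $\gamma$.

**(B2)** $P(D(v,\gamma))\le C\gamma^c$ for all $v$.

For $p=2$ both are immediate on the circle. Under (C2), (B1) follows from $P(|x^\top v|\le r\|x\|)\le C\sqrt r$, uniformly over unit $v$.

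For (B2), let $\|w\|\le\sqrt{\log(1/\gamma)}$, and let $w$ be farther than $r=\gamma^{1/(4p)}$ from the hyperplane $x^\top v=0$. If $\sigma_{v'}(x)\ne\sigma_v(x)$, then these two functions differ on at least half of the ball of radius $r$ about $w$. Thus $d(v,v')\ge cr^{p-1}\gamma^{2/3}>\gamma$. The remaining values of $w$ have probability at most $C\gamma^c$.

*Step 1: the cost of ties.* Fix $b$ and blocks $B_1,\dots,B_{r+1}$, and let $Y_l=\max_{v\in B_l}T(b,v)$. An observation that is unambiguous for all these blocks adds a vector $\xi\in\{\pm1\}^{r+1}$ to $(Y_l)$. Suppose that $r+1$ values of $\xi$, affinely independent modulo the all-ones vector $\mathbf1$, each occur with probability at least $q$. Then
$$P(\max_lY_l-\min_lY_l\le K)\le CK^r(nq)^{-r/2}+e^{-cnq}. \tag{6}$$

Indeed, choose sets of probability exactly $q$ that produce these values, and condition on the observations outside them. Except with probability $e^{-cnq}$, at least $nq$ observations remain. Their counts in the $r+1$ sets are uniform multinomial, with atoms at most $C(nq)^{-r/2}$. By affine independence, the differences $Y_l-Y_1$ determine the counts. At most $(2K+1)^r$ values of these differences are allowed, which proves (6).

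*Step 2: a regular tuple.* Use a fixed partition whose blocks have ambiguous sets of probability at most $\delta/(2p+2)$. The vectors $\pi_j$ are affinely independent modulo $\mathbf 1$. Applying (6) with $r=p$ gives
$$P\big(A(b)\text{ contains a $\delta$-regular tuple}\big)\le CK^pn^{-p/2}. \tag{7}$$

*Step 3: one more direction.* Now use blocks with ambiguous sets of probability at most $\gamma/(2p+4)$. Consider $p+2$ blocks that contain a $\delta$-regular tuple $(v_j)$ and a direction $v$ farther than $\gamma$ from every $v_j$.

Call a value of $\xi\in\{\pm1\}^{p+2}$ *frequent* if its probability is at least $q=\gamma/2^{p+4}$. Frequent values carry probability at least $1-3\gamma/4$. For large $n$, each of $\pm\pi_j$ extends to a frequent value.

We claim that the frequent values affinely span $\mathbb R^{p+2}$ modulo $\mathbf1$. Otherwise a nonzero linear form, with coefficients summing to zero, is constant on them. It must involve the last coordinate, as evaluation at the extensions of $\pm\pi_j$ shows. So on all frequent values,
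$$\xi_{p+2}=\sum_{j\le p+1}\alpha_j\xi_j+\alpha_0,\qquad\sum_{j=1}^{p+1}\alpha_j=1.$$
Both numbers $\alpha_0\pm(1-2\alpha_j)$ must lie in $\{-1,1\}$. If $\alpha_0\ne0$, this forces $\alpha_j=1/2$ for all $j\ge1$, which is impossible because $p\ge2$. Hence $\alpha_0=0$ and $\alpha_j\in\{0,1\}$. It follows that, for one $j$, $\xi_{p+2}=\xi_j$ on all frequent values. Then $d(v,v_j)\le3\gamma/4$, a contradiction.

Apply (6) with $r=p+1$ and sum over the choices of blocks. This gives
$$P\big(\text{(a) fails at }b\big)\le C\gamma^{-C}K^{p+1}n^{-(p+1)/2}. \tag{8}$$

*Step 4: local observations.* Delete observation $i$. The set $A(b)$ is contained in the corresponding set for the reduced sample with tolerance $K+2$. Bounds (7) and (8) hold for that set too.

Condition on the reduced sample. If (b) fails because of observation $i$, the reduced set contains a regular tuple; fix one, say $(v_j')$. If (a) holds for the reduced set, then observation $i$ must be local and must satisfy $x_i\in\bigcup_jD(v_j',2\gamma)$. By (4) and (B2), this has conditional probability at most $C\rho\gamma^c$. If (a) fails for the reduced set, we use only that being local has probability at most $C\rho$.

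There are $n$ choices of $i$ and $O(n^{p/2})$ choices of $b$. By (7) and (8), the total probability of failure of (a) or (b) is at most
$$CL^C\big(\gamma^{-C}n^{-1/2}+\gamma^c\big).$$
This tends to zero when $a$ is small enough. ∎

The next lemma supplies a fit to which Lemma 4.1 applies.

**Lemma 4.2.** *Assume (C1). There is a nonrandom $\beta^*$ with the following property. For every $\varepsilon>0$ there are $R,\delta>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, some fit $\hat\beta$ and some $\delta$-spanning triple satisfy*
$$\|\hat\beta-\beta^*\|\le Rn^{-1/2},\qquad T(\hat\beta,v_j)\ge U(\hat\beta)-5\quad(j=1,2,3).$$

**Proof.** *Existence of the triple.* Replace each residual sign by the smoothed sign $\max(-1,\min(1,\text{residual}/\kappa))$. By general position, for small $\kappa$ at most two residuals of any fit lie in $[-\kappa,\kappa]$. The smoothed versions $T_\kappa,U_\kappa$ therefore differ from $T,U$ by at most $2$. Define a continuous map into the complex plane by
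$$\Phi(\beta)=\int_0^2 e^{\mathrm i\pi v}\,\big(T_\kappa(\beta,v)-U_\kappa(\beta)+1\big)_+\,dv.$$

For $\beta\neq0$, choose $v(\beta)$ representing the sign of $-x^\top\beta$, with $v(-\beta)=v(\beta)+1$. On a sufficiently large circle, all but at most one of the smoothed signs equal $\sigma_{v(\beta)}(x_i)$. The integrand then vanishes unless $\sigma_v$ and $\sigma_{v(\beta)}$ disagree on at most two observations. By the Glivenko–Cantelli theorem, with high probability this forces $d(v,v(\beta))<1/2$.

Borsuk's theorem now gives a zero $\hat\beta$ of $\Phi$. At $\hat\beta$ the weight is positive on a nonempty finite union of intervals, and this union lies in no closed half circle. By Carathéodory's theorem and a small perturbation, it contains a spanning triple. This triple has $T(\hat\beta,v_j)\ge U(\hat\beta)-5$.

*Location and group sizes.* The function $\max_v ET(\beta,v)/n$ is continuous, is less than one, and tends to one as $\|\beta\|\to\infty$. Let $\beta^*$ be a minimizer and $u^*\ge0$ the minimum. By (2) and Lemma 2.1, for some $j$,
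$$U(\beta^*)\ge u_j(\beta^*)\ge U(\hat\beta)-5+N(G_j;\beta^*,\hat\beta). \tag{9}$$

**Case I: $u^*>0$.** For every $j$,
$$\#\{i:x_i\in G_j\}\ge u_j(\hat\beta)\ge nu^*-O_p(\sqrt n).$$
So the triple is $u^*/2$-spanning with high probability. Also $U(\beta^*)\le U(\hat\beta)+O_p(\sqrt n)$. Now (9), (3) and (5) give $\hat\beta-\beta^*=O_p(n^{-1/2})$.

**Case II: $u^*=0$.** Here the residual signs at $\beta^*$ have conditional mean zero given $w$, and $U(\beta^*)=O_p(\sqrt n)$. Taking $v$ to represent the sign of $x^\top(\beta^*-\hat\beta)$ shows that
$$N(\mathbb R^2;\beta^*,\hat\beta)\le U(\hat\beta)+U(\beta^*).$$
With (9), (3) and (5), this again gives $\hat\beta-\beta^*=O_p(n^{-1/2})$.

We next bound $U^*$ from below. Divide $J$ into $3r$ intervals of equal probability. The sums of residual signs at $\beta^*$ over these intervals, divided by $\sqrt n$, converge to independent centered normal variables. Take $r$ large and then $\eta$ small. With probability as close to one as we wish, three consecutive intervals have sums above $\eta\sqrt n$, below $-\eta\sqrt n$, and above $\eta\sqrt n$, in that order.

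An affine function that is positive somewhere on the middle interval is positive on the whole of one outer interval. So under any change of fit, one of these three sums keeps absolute value above $\eta\sqrt n$. Each such sum is half a difference of two values of $T$. Hence $U^*\ge\eta\sqrt n$, and $u_j(\hat\beta)\ge\eta\sqrt n-5$ for all $j$.

On the other hand, when $\|\hat\beta-\beta^*\|\le Rn^{-1/2}$, (3) and (4) give
$$u_j(\hat\beta)\le\tfrac12|T(\beta^*,v_k)-T(\beta^*,v_l+1)|+CR\sqrt{nP(G_j)}+CL.$$
We have $d(v_k,v_l+1)=P(G_j)$, and the process $n^{-1/2}T(\beta^*,\cdot)$ is asymptotically equicontinuous. For small enough $\delta$, the two bounds are therefore incompatible with $P(G_j)<\delta$, outside an event of arbitrarily small probability. ∎

We now prove the proposition. Every large sample size can be written as $n+m$, with $m\to\infty$ and $m\le2L$. Call the first $n$ observations the *base sample* and the last $m$ *fresh*. Unprimed symbols refer to the base sample, and primed symbols to the whole sample.

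Fix $\varepsilon>0$. Condition on a base sample satisfying (3) and the conclusions of Lemmas 4.1 and 4.2. Such samples have probability at least $1-\varepsilon-o(1)$, and all estimates below are uniform over them.

*Step 1: three directions suffice near the optimum.* Let $b$ be a point of $n^{-1}\mathbb Z^2$ nearest to $\hat\beta$. By (3) and (4), the signs at $b$ and $\hat\beta$ differ at $O(L)$ observations. The triple of Lemma 4.2 therefore lies in $A(b)$, and Lemma 4.1 applies to it.

Let $I_1,I_2,I_3$ be the closed arcs of radius $\gamma$ about its members. Replace each $v_j$ by a maximizer of $T(b,\cdot)$ on $I_j$. From now on $G_j,\tau,u_j$ refer to this new triple. It is $\delta/2$-spanning, and
$$U(b)-CL\le T(b,v_j)\le U(b),\qquad U(b)-CL\le u_j(b)\le U(b). \tag{10}$$

Let $\mathcal D=\{\beta:\|\beta-b\|\le\rho\}$. Only local observations can change sign on $\mathcal D$. There are $O(L^2)$ of them in the base sample, and none is ambiguous for any $I_j$. With high probability, no fresh observation is local or ambiguous for any $I_j$. Assume this as well.

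For $\beta\in\mathcal D$, the difference $T'(\beta,v)-T(b,v)$ is then $O(L^2)$, and it is constant in $v$ on each $I_j$. Directions outside the three arcs satisfy $T(b,v)<U(b)-L^3$. Consequently
$$U'(\beta)=\max_jT'(\beta,v_j),\qquad u_j'(\beta)=u_j(\beta)+O_j\qquad(\beta\in\mathcal D). \tag{11}$$
Here $O=(O_1,O_2,O_3)$ is the sum of $m$ independent steps. A fresh observation in $G_j$ contributes the step $\tau(x)\operatorname{sgn}(y-x^\top b)\,\mathbf e_j$. By regularity, each of the six steps $\pm\mathbf e_j$ has probability at least a positive constant.

*Step 2: balanced fits.* We claim that for every $o\in\mathbb Z^3$ with $\max_j|o_j|\le3L$, some $\beta(o)\in\mathcal D$ satisfies
$$u_1(\beta(o))+o_1=u_2(\beta(o))+o_2=u_3(\beta(o))+o_3=:t(o). \tag{12}$$

By Lemma 2.1, (3) and (5), whenever $\|\beta-b\|\ge\rho$ there are $j\ne j'$ with
$$u_j(\beta)\ge u_j(b)+cL^2,\qquad u_{j'}(\beta)\le u_{j'}(b)-cL^2. \tag{13}$$
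The roles of $j$ and $j'$ are reversed at $2b-\beta$. In view of (10), Borsuk's theorem gives a solution of (12) with smoothed signs.

Let $\kappa\to0$ along a subsequence. We obtain a fit at which (12) holds after the zero residuals, of which there are at most two, are assigned suitable values in $[-1,1]$. By (13), this fit is interior to $\mathcal D$.

Some group contains no zero residual, so the common value in (12) is an integer. Within each group the assigned values thus contribute an integer, and they can be replaced by values in $\{-1,0,1\}$ with the same contribution. Any such signs for at most two observations are realized by an arbitrarily small change of the fit. This proves the claim.

For any two fits, Lemma 2.1 shows that some $u_j$ is at least as large at the second as at the first. Hence $t(o)$ does not depend on the choice of $\beta(o)$, and
$$o\le\tilde o\ \text{ coordinatewise}\ \Longrightarrow\ t(o)\le t(\tilde o),\qquad t(o+\mathbf1)=t(o)+1. \tag{14}$$

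By (11) and (2), $U'(\beta(O))=t(O)$. Apply Lemma 2.1 to the whole sample. Every fit has some $u_j'\ge t(O)$, and therefore has $U'\ge t(O)$. We conclude that
$$\min_\beta U'(\beta)=t(O),\quad\text{attained at }\beta(O). \tag{15}$$

*Step 3: a counting identity.* Let $n_j$ be the number of base observations in $G_j$. Define $\chi(o)\in\{0,1\}$ by
$$\chi(o)\equiv t(o)+\sum_j(n_j+o_j)\pmod2.$$
By (14), $\chi(o+\mathbf1)=\chi(o)$. Since $\sum_jO_j\equiv m$, Proposition 2.1 and (15) show that
$$\dim\mathcal M_{n+m}=1\iff\chi(O)=1. \tag{16}$$

Say that $o$ is of *class 0* if the three numbers $n_j+o_j$ have the same parity. Say that it is of *class $j$* if $n_j+o_j$ differs in parity from the other two.

Let $z_j$ count the zero residuals of $\beta(o)$ in $G_j$. Then
$$t(o)\equiv n_j+o_j-z_j\quad\text{for each }j,\qquad\text{and so}\qquad\chi(o)\equiv z_1+z_2+z_3. \tag{17}$$
At least one $z_j$ is zero. In class 0 all $z_j$ are therefore even, and $\chi(o)=0$.

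Take $o$ of class 0 with $\max_j|o_j|\le m$, and follow the path
$$o,\qquad o+2\mathbf e_1,\qquad o+2\mathbf e_1+2\mathbf e_2,\qquad o+2\cdot\mathbf1 .$$
All four points are of class 0, so the three increments of $t$ are even. By (14) they are nonnegative and sum to $2$. Exactly one of them equals $2$, and the other two equal $0$.

A unit step raises $t$ by $0$ or $1$, again by (14). So $\chi=1$ at the midpoints of the two moves with increment $0$, and $\chi=0$ at the third midpoint. Subtracting $\mathbf1$ from each midpoint gives
$$\chi(o+\lambda_1)+\chi(o+\lambda_2)+\chi(o+\lambda_3)=2, \tag{18}$$
where
$$\lambda_1=-\mathbf e_2-\mathbf e_3,\qquad\lambda_2=\mathbf e_1-\mathbf e_3,\qquad\lambda_3=\mathbf e_1+\mathbf e_2 .$$
Note that $o+\lambda_j$ is of class $j$ exactly when $o$ is of class 0.

*Step 4: averaging over the fresh observations.* Each $\lambda_j$ is the difference of two possible steps of the walk. We may generate each step, with a fixed positive probability, by a fair choice between those two. Given which steps are generated in this way, and given all other steps, $O$ is a constant plus $\lambda_j$ times a $\mathrm{Bin}(\nu,1/2)$ variable. Here $\nu\ge cm$ with high probability. Thus the laws of $O$ and $O+\lambda_j$ are at total variation distance $o(1)$.

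It follows that each of the four classes has probability $1/4+o(1)$. By (18),
$$P(\chi(O)=1)=\sum_{j=1}^3E\big[\chi(O+\lambda_j);\ O\text{ of class }0\big]+o(1)=2\cdot\tfrac14+o(1).$$
Together with (16), this proves (i), since $\varepsilon$ is arbitrary.

With probability $3/4-1/2+o(1)$, the vector $O$ is not of class 0 and has $\chi(O)=0$. By (17), $\beta(O)$ then passes through two observations. Now (15) and Proposition 2.1 prove (ii).

Finally, every median has $U'\le\min U'+2\le U(b)+m+2$. Outside $\mathcal D$, (2), (10) and (13) give $U'\ge U(b)+cL^2-CL$. So all medians lie in $\mathcal D$, which proves (iii). ∎

### 4.2 Multiple regression

**Proposition 4.2.** *For every fixed $p\ge3$, under (C2),*
$$\liminf_nP(\text{the regression median is not unique})>0.$$

**Proof.** We find an event of positive probability for a base sample of size $n$. On that event, three more observations have a fixed chance of producing a tie.

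*Step 1: choice of directions.* Let $\mu(v)=E[x\,\sigma_v(x)]$. Let $a_1,\dots,a_p$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^{p-1}$. Put
$$\bar v_j=(1,a_j)/\sqrt2\quad(j\le p),\qquad\bar v_{p+1}=-\mathbf e_1.$$
Then $\mu(\bar v_j)=(c_1,c_2a_j)$ with $c_1,c_2>0$, and $\mu(\bar v_{p+1})=-\mathbf e_1$. So the $\bar v_j$, and also the $\mu(\bar v_j)$, are the vertices of a simplex with the origin in its interior.

We can therefore choose small disjoint caps $C_j$ about the $\bar v_j$, and $\delta>0$, with two properties.

- For each $j$, some unit vector $h_j$ satisfies $h_j^\top\mu(v)\ge\delta$ on all caps other than $C_j$.
- For each nonconstant $\xi\in\{\pm1\}^{p+1}$, there is a set of observations of probability at least $\delta$ on which $\sigma_v(x)\operatorname{sgn}(y-x^\top\beta)=\xi_l$ for all $l$, all $v\in C_l$ and all $\beta$ in a fixed neighborhood of $0$. We say that these observations have *type* $\xi$.

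Fix a continuous odd function $\omega$ on the sphere whose maximum, equal to $1$, is attained exactly at the $\bar v_j$.

The process $n^{-1/2}T(0,\cdot)$ converges weakly to a centered Gaussian process with continuous paths. The support of a centered Gaussian law is the closure of its Cameron–Martin space ([2], Theorem 3.6.1). Here that space consists of the functions $v\mapsto E[\sigma_v(x)\psi(x)]$ with $\psi\in L^2(P)$.

An odd signed measure annihilating these functions gives zero mass to almost every hemisphere. It must vanish, because the hemispherical transform is injective on odd measures [11]. By the Hahn–Banach theorem, the support contains $\omega$. Thus, for each $\eta>0$, the event
$$\mathcal E=\Big\{\sup_v|n^{-1/2}T(0,v)-\omega(v)|<\eta\Big\}$$
has probability bounded away from zero for large $n$.

*Step 2: the base sample on $\mathcal E$.* By (3) and the continuity of $f$, with high probability
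$$|T(\beta',v)-T(\beta,v)+2f(0)n\,\mu(v)^\top(\beta'-\beta)|\le\eta n\|\beta'-\beta\|+C_\eta L, \tag{19}$$
uniformly in $v$ and in $\|\beta\|,\|\beta'\|\le n^{-1/3}$. We work on $\mathcal E$, intersected with this event and those of (3) and Lemma 4.1.

Call $\beta$ *competitive* if $U(\beta)\le U^*+p+6$. By (1), every median of the base sample is competitive. So is every median of a sample obtained by adding three observations.

For competitive $\beta$ we have $N(\mathbb R^p;0,\beta)\le U(\beta)+U(0)\le5\sqrt n$. Also $E\,N(\mathbb R^p;0,\beta)\ge cn\min(1,\|\beta\|)$. Hence $\|\beta\|\le Rn^{-1/2}$, with $R$ independent of $\eta\le1/2$.

Evaluating (19) at the $\bar v_j$ now gives
$$n^{-1/2}U(\beta)\ge1+c\sqrt n\|\beta\|-O(\eta).$$
Since $U^*\le(1+\eta)\sqrt n$, we obtain $\sqrt n\|\beta\|=O(\eta)$. Fix $\eta$ small enough. For competitive $\beta$, it follows that
$$T(\beta,v)\le U(\beta)-c\sqrt n\quad\text{for }v\notin\textstyle\bigcup_jC_j. \tag{20}$$

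At any median $q$, every cap contains a direction with $T(q,v)\ge U(q)-L^2$. Otherwise, suppose that $C_j$ contains none, and move $q$ by $\Lambda h_jL/n$ for a large constant $\Lambda$. By (19), $T$ falls by at least $L$ on the other caps, and rises by only $O(L)$ elsewhere. The new fit has $U\le U(q)-L<U^*$, which is impossible.

*Step 3: adding three observations.* Suppose first that the base median is not unique. Partition $\{1,\dots,p+1\}$ into three nonempty sets. For each set, add an observation whose type is $+1$ on that set and $-1$ elsewhere. The three types sum to $-\mathbf1$. By (1) and (20), every competitive fit gains exactly $2$ in depth, so the set of medians is unchanged.

Suppose next that $q$ is the unique base median. Depth is constant on faces of the arrangement, so $q$ passes through $p$ observations. Let observation $i$ be one of them. Choose a maximizer $v_l$ of $T(q,\cdot)$ on each $C_l$, and choose $j$ with $T(q,v_j)=U(q)$.

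Let $b$ be a grid point nearest to $q$. The signs at $b$ and $q$ differ at $O(L)$ observations. So the tuple $(v_l)$ lies in $A(b)$ and is $\delta$-regular at $b$, and observation $i$ is local to $b$. Different caps are at $d$-distance at least $\delta$. Lemma 4.1 therefore gives
$$\sigma_v(x_i)=\sigma_{v_j}(x_i)\quad\text{whenever }v\in C_j\text{ and }T(q,v)\ge U(q)-1. \tag{21}$$

Add one observation of type $-\pi_j$, and two more of opposite types. For competitive fits this raises $T$ by $1$ on $C_j$ and lowers it by $1$ on the other caps. By (1), $q$ gains $1$ in depth, and every other competitive fit gains at most $2$. Since $q$ was the unique median, the new maximum depth is $\mathrm{RD}(q)+1$, and $q$ attains it.

Move $q$ slightly to $\tilde q$, so that $s_i(\tilde q)=-\sigma_{v_j}(x_i)$ and all other signs are unchanged. By (20) and (21), the enlarged sample has $U'(\tilde q)\le U(q)$, while $z(\tilde q)=p-1$. So (1) gives
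$$2\,\mathrm{RD}'(\tilde q)\ge(n+3)+(p-1)-U(q)=2\,\mathrm{RD}(q)+2.$$
Thus $\tilde q$ is a second median.

In either case, the three new observations have the required types with conditional probability at least $\delta^3$. Since $\liminf P(\mathcal E)>0$, the proposition follows. ∎

**Remarks 4.1.**

(I) The ties in Proposition 4.1 persist if one searches only among lines through two observations. A deepest edge is bounded with high probability, by (iii). Both of its endpoints are deepest, because depth cannot decrease when a residual becomes zero.

(II) Bai and He [1] use the sign-sum version of the depth, which amounts to minimizing $U$. When $U^*\not\equiv n$, the minimizers of $U$ form a union of edges. Under (C1), the upper limit of the probability of uniqueness is therefore at most $1/2$ for that version as well.

(III) Under (C1), parts (i) and (ii) also give $\limsup_nP(\dim\mathcal M_n=2)\le1/4$.

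## 5 Concluding remarks

**Why is the constant one half?** Near the optimum, the fit is governed by three integer sign sums. Their parities fall into four classes, which are asymptotically equally likely. One class never produces a one-dimensional median set. Identity (18) says that the other three produce one two times out of three. The limit is therefore $\frac34\cdot\frac23=\frac12$, and the density does not enter the calculation.

**Does non-uniqueness obstruct asymptotic theory?** Under (C1) it does not affect first-order theory. By Proposition 4.1(iii), any two medians, and any two averages of medians, differ by $o_p(n^{-1/2})$. It does matter for exact statements. A rule for breaking ties is needed, asymptotically, in at least half of all samples, and the choice can change the fitted line and its residual signs.**Summary and conclusion.** The non-uniqueness that Z19 exhibits for RD through examples is a common event. In simple regression under (C1), a one-dimensional set of medians occurs with limiting probability exactly $1/2$. In multiple regression under (C2), ties retain a positive probability.

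We have not determined the limiting probability of uniqueness itself. It may be well below $1/2$, since a finite set of medians can have several elements. Nor have we obtained an explicit constant for $p\ge3$.
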